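\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dist}{dist}

\title{On Poisson--Dirichlet cycles in the monodromy of non-Hermitian eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a non-Hermitian matrix travels along a loop, its eigenvalues come back permuted. We study this permutation for an $N\times N$ complex matrix Brownian path of fixed duration $T$, closed by its chord. The initial matrices are assumed to have simple spectrum and bounded norm and to converge in $*$-moments, and the limiting spectrum at time $T$ is assumed to have a connected bulk. We prove two results as $N\to\infty$:
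\begin{enumerate}
\item The cycle lengths, divided by $N$, converge to the Poisson--Dirichlet law with parameter $1$. For a Ginibre initial matrix this holds for every $T>0$.
\item An outlier $\theta$ of a Ginibre matrix, whether conditioned or induced by a rank-one perturbation, is with high probability a fixed point if $1+T<|\theta|^2$, and lies on a cycle of length at least $N/(\log N)^3$ if $1+T>|\theta|^2$.
\end{enumerate}
The proof rests on the near-collisions between eigenvalues, which act as random transpositions and whose rate is governed by the overlaps between eigenvectors.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The stability of a non-Hermitian eigenvalue is usually measured infinitesimally. If $P_1,\dots,P_N$ are the spectral projectors of a matrix with simple spectrum, the relevant object is the matrix of \emph{overlaps} $\Ov_{ab}=\Tr(P_aP_b^*)$ of Chalker and Mehlig \cite{CM}. Consider
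\begin{equation}\label{eq:X}
X_t=A_N+B_t,
\end{equation}
where the entries of $B$ are independent complex Brownian motions with $\E|B_t(i,j)|^2=t/N$. The eigenvalues of $X_t$ are local martingales with brackets
\begin{equation}\label{eq:brackets}
\dd\langle\la_a,\la_b\rangle=0,\qquad \dd\langle\la_a,\overline{\la_b}\rangle=\frac{\Ov_{ab}}{N}\,\dd t,
\end{equation}
see \cite{BD,GW}. In the bulk of the Ginibre ensemble, $\Ov_{aa}$ has order $N$. Dubach, Fares and Thomas \cite{DFT} showed that the overlap of an outlier $\theta$ has a finite limit, equal to $|\theta|^2/(|\theta|^2-1)$ if the outlier is produced by conditioning, and to the square of this number if it is produced by a rank-one perturbation. They attribute the contrast with the bulk to the absence of close neighbors.

In this paper we consider a global form of the stability question. \emph{If a matrix is perturbed and then restored, does each eigenvalue return to its place?} Along a loop of Hermitian matrices with simple spectrum it does, because the order of the eigenvalues is preserved. Along a loop of non-Hermitian matrices the eigenvalues undergo a permutation, the \emph{monodromy} of the loop. The length of the cycle containing an eigenvalue is the number of times the loop must be repeated to bring this eigenvalue back.

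It is classical that a small loop around a generic double eigenvalue exchanges two eigenvalues \cite{Kato}, and such permutations have been measured experimentally \cite{Patil}. Shapiro and Zarembo \cite{SZ} studied the double eigenvalues of random pencils, and Luitz and Piazza \cite{LP} computed monodromy permutations numerically for many-body Hamiltonians. For the dynamics \eqref{eq:X}, earlier work describes the density and the mean overlaps \cite{BGNTW}, the short-time displacement of eigenvalues \cite{BD}, the fluctuations of linear statistics \cite{BCH} and the spectral radius \cite{Edge}. We are not aware of an earlier limit theorem for the cycles of the monodromy. These depend on the exact endpoints of all $N$ trajectories, so they are not determined by any of the above quantities, nor by a scaling limit of finitely many trajectories.

\subsection{Organization}
We work under two assumptions.

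\begin{itemize}
\item[(A)] The matrices $A_N$ are deterministic, $\|A_N\|\le C_0$, and $A_N$ converges in $*$-moments to an element $\fa$ of a tracial von Neumann algebra.
\end{itemize}
The empirical spectral measure of $X_t$ then converges to the Brown measure $\mu_t$ of $\fa+\sqrt t\,\mathfrak c$, where $\mathfrak c$ is circular and free from $\fa$ \cite{BC,Zhong}. Its bulk is the open set
$$
D_t=\{z\in\CC:\ \tr|\fa-z|^{-2}>1/t\}.
$$
\begin{itemize}
\item[(B)] The measure $\mu_T$ gives full mass to one connected component of $D_T$.
\end{itemize}

When $A_N$ has simple spectrum, let $\gamma_T$ be the loop that follows $X_t$ for $0\le t\le T$ and returns from $X_T$ to $A_N$ along the straight segment. For a permutation $\sigma$ of $N$ objects, let $x(\sigma)\in\ell^1$ be the decreasing sequence of its cycle lengths divided by $N$. Recall that the Poisson--Dirichlet law $\mathrm{PD}(1)$ is the limit law of $x(\sigma)$ for a uniform permutation.

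\begin{theorem}[Cycles of the monodromy]\label{thm:main}
Fix $T>0$. Assume (A) and (B), and that $A_N$ has simple spectrum. If $\sigma$ is the monodromy of $\gamma_T$, then
$$
x(\sigma)\xrightarrow[N\to\infty]{d}\mathrm{PD}(1)\qquad\text{in }\ell^1 .
$$
\end{theorem}

Thus the cycle of a uniformly chosen eigenvalue contains an asymptotically uniform fraction of the spectrum, and two uniformly chosen eigenvalues share a cycle with probability tending to $1/2$. Assumption (B) holds for every $T>0$ if $\fa$ is circular, and for every $\fa$ if $T>4C_0^2$. By compactness, the conclusion therefore holds for \emph{any} sequence of matrices with simple spectrum and $\|A_N\|\le C_0$ once $T>4C_0^2$. Some connectedness is needed: if $A_N$ is normal and its spectrum consists of two clusters of equal size that are far apart compared with $\sqrt T$, the monodromy preserves each cluster.

Our second result concerns the two kinds of outliers compared in \cite{DFT}. Although their overlaps differ, they lose their identity at the same time.

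\begin{theorem}[Monodromy of an outlier]\label{thm:outlier}
Fix $\theta\in\CC$ with $|\theta|>1$ and $T>0$. Let $G$ be a complex Ginibre matrix with entries of variance $1/N$, independent of $B$. Let $A_N$ be either $G+\theta e_1e_1^*$, or $G$ conditioned on $\{\la_1=\theta\}$. Then the monodromy $\sigma$ of $\gamma_T$ satisfies the conclusion of Theorem \ref{thm:main}. Moreover, with probability tending to $1$:
\begin{enumerate}
\item if $1+T<|\theta|^2$, the outlier of $A_N$ is a fixed point of $\sigma$;
\item if $1+T>|\theta|^2$, it lies on a cycle of length at least $N/(\log N)^3$.
\end{enumerate}
\end{theorem}

The law $\mathrm{PD}(1)$ will be identified as the unique invariant law of the uniform split-merge chain \cite{DMZZ}. This chain underlies Schramm's theorem on random transpositions \cite{Schramm}. The idea that it also governs spatial random permutations is developed in \cite{GUW}; see \cite{ES,IT} for rigorous results on the interchange process. In a spatial model, the difficulty is to show that two long cycles meet at a rate proportional to the product of their lengths. In our setting, the random transpositions must also be found first.

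In Section \ref{sec:exchange} we show that when two eigenvalues come extremely close, their futures can be exchanged at almost no cost in law. In Section \ref{sec:collisions} we study the matrix that counts these collisions for each pair of trajectories. We prove that it is close in cut norm to a bounded matrix and that it has no small balanced cut. Both statements are uniform over all sets of trajectories, so they apply to the cycles themselves. Theorems \ref{thm:main} and \ref{thm:outlier} are deduced in Sections \ref{sec:cycles} and \ref{sec:outlier}. Section \ref{sec:conclusion} discusses the scope of the method, and the appendix contains the a priori estimates.

\subsection{Notations and assumptions}\label{sec:notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\tr$ for the normalized trace and $[N]=\{1,\dots,N\}$. Distances between matrices are measured in $\|\cdot\|_2$. The filtration of $X$ is $(\FF_t)$. Constants $c,C>0$ do not depend on $N$, and \emph{with high probability} means with probability tending to $1$. For a symmetric real array $M$ with zero diagonal and $S,S'\subset[N]$, we set
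$$
M(S,S')=\sum_{a\in S,\,b\in S'}M_{ab},\qquad \|M\|_\square=N^{-2}\max_{S,S'}|M(S,S')| .
$$

The discriminant of $X_t$ is a conformal local martingale, so almost surely the spectrum is simple for all $t>0$. If $A_N$ has simple spectrum, the chord also avoids multiple eigenvalues almost surely, since these occur in real codimension two.

Fix $t_0\in(0,T)$. We label the eigenvalues of $X_{t_0}$ in lexicographic order and follow them by continuity; the trajectories $\la_1,\dots,\la_N$ are called \emph{strands}. We put $\xi_a=P_a/\sqrt N$, so that the bracket of $\la_a-\la_b$ with its conjugate has density $\|\xi_a-\xi_b\|_2^2$. A \emph{closing rule} is a bijection $\kappa:\Sp(X_T)\to\Sp(X_{t_0})$ that is a measurable function of $(X_t)_{t\le t_0}$ and $X_T$. It defines a permutation $\sigma=\sigma(X)$ of $[N]$ by
\begin{equation}\label{eq:sigma}
\la_{\sigma(a)}(t_0)=\kappa(\la_a(T)).
\end{equation}
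If $\kappa$ is the transport along the chord and then along $(X_t)_{t\le t_0}$, then $\sigma$ is conjugate to the monodromy of $\gamma_T$. In Sections \ref{sec:exchange}--\ref{sec:cycles} we assume (A) and (B), and the closing rule is arbitrary.

The logarithmic potential $U(t,z)=\int\log|z-x|^2\,\dd\mu_t(x)$ is given by \cite{Zhong}
\begin{equation}\label{eq:U}
U(t,z)=\sup_{v>0}\Big(\tr\log(|\fa-z|^2+v)-\frac vt\Big).
\end{equation}
We denote by $U_N$ the same function with $A_N$ in place of $\fa$. The following facts are known (see \cite{BC,Zhong}), and we recall their proof in the appendix.

\begin{lemma}[Limiting spectrum]\label{lem:U}
The derivative $\partial_tU$ is continuous, positive on the open set $\{(t,z):z\in D_t\}$ and zero elsewhere, and $D_t\subset D(0,C_0+\sqrt t)$. The measure $\mu_t=\pi^{-1}\partial\bar\partial U$ has a density bounded by $1/(\pi t)$, which is smooth and positive on the same open set. Also $\partial\bar\partial U_N\le1/t$, and $U_N\to U$ locally uniformly on $(0,\infty)\times\CC$.
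\end{lemma}

Let us check the two examples given for (B). If $\fa$ is circular of variance $1$, then $\mu_t$ is uniform on $D(0,\sqrt{1+t})$, and this disk is $\{\partial_tU>0\}=D_t$. If $T>4C_0^2$, then $D_T$ contains $\{|z|\le C_0\}$, and outside this disk $\tr|\fa-z|^{-2}$ decreases strictly along rays. Hence $D_T$ is star-shaped, its boundary has zero area, and $U(T,z)=\tr\log|\fa-z|^2$ is harmonic outside its closure.

\section{Exchange of two colliding eigenvalues}\label{sec:exchange}

Let $\Sigma$ be the set of matrices that have at most $N-2$ distinct eigenvalues or an eigenspace of dimension at least two. Set
$$
\eps=N^{-12},\qquad \delta=\eps^6,\qquad C_1=C_0+3\sqrt T+1 .
$$
We need two lemmata, both proved in the appendix.

\begin{lemma}[Local structure]\label{lem:local}
Let $\|X\|\le C_1$ and $\dist(X,\Sigma)\ge\eps$, with $N$ large.
\begin{enumerate}
\item A matrix within $\eps/2$ of $X$ has at most one pair of eigenvalues at distance $\le\eps/10$.
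\item If $\dist(z,\Sp X)>\eps$, then $s_{\min}(X-z)\ge c\eps^6$.
\item Suppose that two eigenvalues of $X$ are at distance $\delta$. There is a disk of radius $\eps/20$ containing them in which every matrix within $\varrho=c\eps^3$ of $X$ has exactly two eigenvalues. On this ball of matrices, their squared difference $\Phi$ is holomorphic and bounded by $1$, and the other eigenvalues are simple and holomorphic. The differential of $\Phi$ at $X$ has norm at least $\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Regularity along the path]\label{lem:good}
Let $\zeta$ be the first time $t\in[t_0,T]$ at which one of the inequalities
$$
\|X_t\|<C_1,\quad \dist(X_t,\Sigma)>\eps,\quad \int_{|z|<C_1+3}\Big|\frac1N\log|\det(X_t-z)|^2-U_N(t,z)\Big|\,\dd^2z<N^{-1/11}
$$
fails, with $\zeta=\infty$ if there is none. Then $\zeta=\infty$ with high probability. On $\{\zeta>t_0\}$, for $t_0\le t\le\zeta\wedge T$, every disk of radius $r\le1$ contains at most $Nq(r)$ eigenvalues of $X_t$, where
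\begin{equation}\label{eq:count}
q(r)=C(r^2+N^{-1/22}).
\end{equation}
\end{lemma}

For $a\ne b$, the process $y_{ab}=-\log|\la_a-\la_b|$ is a continuous local martingale by \eqref{eq:brackets}, and
\begin{equation}\label{eq:y}
\dd\langle y_{ab}\rangle=\frac{\|\xi_a-\xi_b\|_2^2}{2|\la_a-\la_b|^2}\,\dd t .
\end{equation}
Put $T_N=T-1/N$, $k_1=\lceil\log(10/\eps)\rceil$ and $\Delta=\log(1/\delta)-k_1$, so that $\Delta$ has order $\log N$. On $[t_0,T_N]$, a pair $\{a,b\}$ becomes \emph{armed} whenever $y_{ab}\le k_1$. A \emph{collision} occurs when an armed pair reaches $|\la_a-\la_b|=\delta$; the pair is then disarmed until $y_{ab}$ returns to $k_1$. We define the \emph{collision matrix} $W$ and, for integers $k\ge1$, the occupation matrices $L^k$ by
$$
W_{ab}=2\Delta\cdot\#\{\text{collisions of }\{a,b\}\},\qquad L^k_{ab}=\int_{t_0}^{T_N}\one_{k\le y_{ab}<k+1}\,\dd\langle y_{ab}\rangle ,
$$
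with zero diagonals.

\begin{proposition}[Exchange]\label{prop:exchange}
There is a deterministic sequence $\eta_N\to0$ with the following property. Let $\tau$ be a stopping time which, on the event $\{\tau<\zeta\wedge T_N\}$, is a collision time, and let $\{a,b\}$ be the colliding pair. There is a path $X'$, equal to $X$ outside $(\tau,\tau+1/N)$, such that on this event and conditionally on $\FF_\tau$:
\begin{enumerate}
\item the laws of $X$ and $X'$ are within $\eta_N$ in total variation;
\item with probability at least $1-\eta_N$ the exchange \emph{succeeds}, meaning that $\sigma(X')=\sigma(X)\circ(a\,b)$, that $X$ and $X'$ have the same collision times, and that $|L^k_{cd}(X')-L^k_{cd}(X)|\le e^{2k}\eta_N$ for all $k$ and all $c,d\notin\{a,b\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:local}(3) at $X_\tau$, and let $\Phi'$ be the differential of $\Phi$ there. Set
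$$
h=\frac{N\delta^4}{\|\Phi'\|^2}\le N\eps^{22},\qquad \beta_s=1+\frac{\Phi'(X_{\tau+hs}-X_\tau)}{\Phi(X_\tau)} .
$$
Given $\FF_\tau$, the process $\beta$ is a standard complex Brownian motion started at $1$. It is independent of the orthogonal projection of $X_{\tau+\cdot}-X_\tau$ on $\ker\Phi'$. Fix $H>0$. We define $X'$ by keeping this projection and replacing $\beta$, for $0\le s\le H$, by
$$
\beta'_s=e^{i\vartheta(s)}\beta_s,\qquad \vartheta(s)=2\pi\frac{\log(1+s)}{\log(1+H)} .
$$
Since $\vartheta(H)=2\pi$, the two paths agree at time $\tau+Hh$, and we let them agree afterwards.

The process $\beta'$ is a Brownian motion with drift $i\vartheta'\beta'$. By Girsanov's theorem, its relative entropy with respect to $\beta$ is
$$
\E\int_0^H\vartheta'(s)^2|\beta_s|^2\,\dd s=\frac{4\pi^2}{\log(1+H)} .
$$
By Pinsker's inequality, the distance in (1) tends to $0$ as $H\to\infty$.

Now keep $H$ fixed and let $N\to\infty$; all the following estimates are uniform in $X_\tau$. With conditional probability $1-o(1)$, on $[\tau,\tau+Hh]$ both paths stay within
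$$
\varrho'=\sqrt{Nh}\,\log N\le N\eps^{11}\log N
$$
of $X_\tau$. By Cauchy's estimates, the error made in linearizing $\Phi/\Phi(X_\tau)$ at this distance is at most $C\varrho'^2/(\varrho^2\delta^2)=o(1)$. Hence, uniformly on $[0,H]$,
$$
\frac{\Phi(X_{\tau+hs})}{\Phi(X_\tau)}=\beta_s+o(1),\qquad \frac{\Phi(X'_{\tau+hs})}{\Phi(X_\tau)}=e^{i\vartheta(s)}\beta_s+o(1).
$$
Almost surely $\beta$ stays away from $0$ and $\infty$ on $[0,H]$. With probability $1-o(1)$, the total changes of argument of these two curves, which have the same endpoints, therefore differ by $2\pi$. Their continuous square roots end at opposite values. The other eigenvalues are single-valued on the ball, so after time $\tau+Hh$ the strands $a$ and $b$ are exchanged and the others are unchanged. The bijection $\kappa$ is the same for $X$ and $X'$, whence $\sigma(X')=\sigma(X)\circ(a\,b)$.

With probability $1-o(1)$, the pair $\{a,b\}$ stays at distance less than $e^{-k_1}$ during the whole window, for both paths, and so remains disarmed. By Lemma \ref{lem:local}(1), all other pairs stay at distance more than $\eps/10$ and remain armed. The collision times are therefore the same. Finally, Cauchy's estimates give $\|P_c\|_2\le C/\varrho$ in the window for $c\notin\{a,b\}$, so the window contributes at most $Ce^{2k}Hh/\varrho^2=e^{2k}o(1)$ to $L^k_{cd}$. It remains to let $H=H_N$ tend to infinity slowly enough.
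\end{proof}

\section{Structure of the collision matrix}\label{sec:collisions}

In this section all processes and all counts are stopped at $\zeta$. By Lemma \ref{lem:good}, this changes nothing with high probability.

\subsection{Comparison of scales}

We first bound an array of martingales on all cuts simultaneously. The proof combines the trace-exponential method for matrix martingales \cite{Tropp} with the idea of estimating cuts on a random sample \cite{AFKK}. The sampling removes the dependence on the dimension.

\begin{lemma}[Cuts of a sparse martingale array]\label{lem:cut}
Let $(M_{ab})$ be a symmetric array, with zero diagonal, of real continuous martingales started at $0$, with $\E\langle M_{ab}\rangle\le\Lambda$ at the terminal time. Suppose that $M_{ab}$ moves only when $a$ and $b$ are neighbors in a predictable graph of maximal degree at most $qN$, where $N^{-1/4}\le q\le1/2$. Write $\langle M\rangle$ for the array of brackets. Then for $0<\eta\le1$,
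\begin{equation}\label{eq:cut}
\E\max_{S\subset[N]}\frac{|M(S,S^c)|-\eta\langle M\rangle(S,S^c)}{N^2}\le C\,\frac{q\log(1/q)}{\eta}+Cq\sqrt\Lambda .
\end{equation}
In particular, $\E\|M\|_\square\le C\sqrt q\,(\log(1/q)+\Lambda)$.
\end{lemma}

\begin{proof}
Let $I$ be a uniform subset of $[N]$ of size $p=\lceil q^{-2}\rceil$, independent of everything else and known from the start. Restrict the maximizing set in \eqref{eq:cut} to $I$, keep the maximizing sign, and average over $I$. This shows that it suffices to bound the same expression for the array restricted to $I$, with $p(p-1)$ in place of $N^2$.

Call $a\in I$ \emph{crowded} at time $t$ if it has more than $n=8qp$ neighbors in $I$. Let $M'_{ab}$ be the integral of $\dd M_{ab}$ over the times at which neither $a$ nor $b$ is crowded. Given the paths and given that $a,b\in I$, the hypergeometric tail bound shows that $a$ is crowded at a fixed time with probability at most $e^{-qp}\le Cq^2$. Hence $\E(|M_{ab}-M'_{ab}|\mid a,b\in I)\le Cq\sqrt\Lambda$, which accounts for the last term of \eqref{eq:cut}.

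Consider the $p\times p$ martingale $\mathcal M=\sum_{a<b}M'_{ab}(e_a-e_b)(e_a-e_b)^{\mathsf T}$ and its matrix bracket $\mathcal V=\int(\dd\mathcal M)^2$. For $S\subset I$ and $f=\one_S$ we have $f^{\mathsf T}\mathcal Mf=M'(S,I\setminus S)$. At most $n$ entries in a row of $M'$ move at a given time, so by Cauchy--Schwarz
$$
f^{\mathsf T}\mathcal Vf=\sum_a\Big\langle\sum_bM'_{ab}(f_a-f_b)\Big\rangle\le2n\,\langle M\rangle(S,I\setminus S).
$$
The second derivative of $\Tr\exp$ at a symmetric matrix $Y$, in a symmetric direction $E$, is at most $\Tr(e^YE^2)$. By It\^o's formula, $\Tr\exp(\pm s\mathcal M-s^2\mathcal V/2)$ is thus a supermartingale. Let $\omega\ge0$ be the largest eigenvalue of the two matrices $\pm s\mathcal M-s^2\mathcal V/2$. Then $\E\,\omega\le\log(2p)$, and with $s=\eta/n$ we obtain
$$
|M'(S,I\setminus S)|-\eta\langle M\rangle(S,I\setminus S)\le\frac{pn\,\omega}{\eta}\qquad\text{for all }S\subset I .
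$$
This proves \eqref{eq:cut}.

For disjoint $S,S'$, the quantity $2M(S,S')$ is a signed sum of the cuts of $S$, $S'$ and $S\cup S'$. In general $M(S,S')$ is the average of $4M(S\cap R,S'\setminus R)$ over all $R\subset[N]$. Thus $N^2\|M\|_\square\le6\max_S|M(S,S^c)|$, and the last claim follows by taking $\eta=\sqrt q$.
\end{proof}

We can now compare collisions with encounters at a fixed distance. For $r>0$, let
$$
J^r_{ab}=r^{-2}\int_{t_0}^{T_N\wedge\zeta}\one_{|\la_a-\la_b|\le r}\,\|\xi_a-\xi_b\|_2^2\,\dd t .
$$

\begin{proposition}[Comparison of scales]\label{prop:scales}
We have $\E(L^j_{ab})^2\le Cj^2$ for all $j\ge1$. Let $k$ be a large fixed integer and $r=e^{-k}$. Then, with constants independent of $k$:
\begin{enumerate}
\item $\limsup_N\E\|W-L^k\|_\square\le C\sqrt r$. In particular $\E\,W([N],[N])\le CN^2$.
\item There is $Z\ge0$ with $\limsup_N\E Z\le Cr^{3/2}$ such that
$$
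J^r(S,S^c)\le C\,W(S,S^c)+ZN^2\qquad\text{for all }S\subset[N].
$$
\item If $o$ is an $\FF_{t_0}$-measurable label, then $J^r(\{o\},[N])\le C\,W(\{o\},[N])+Z'N$, where $Z'\ge0$ and $\limsup_N\E Z'\le C\sqrt r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Up to time $\zeta$ we have $y_{ab}\ge-\log(2C_1)$. On this range, the convex function that vanishes on $[j+1,\infty)$ and has second derivative $2\cdot\one_{[j,j+1)}$ is bounded by $Cj$. By It\^o's formula, the conditional expectation of the remaining increase of $L^j_{ab}$ is at most $Cj$ at every time. This gives $\E L^j_{ab}\le Cj$ and $\E(L^j_{ab})^2\le Cj^2$, also conditionally on $\FF_{t_0}$.

Write $q_j=q(e^{-j})$. For $k\le j<k_1$, let $g_j$ be the $C^1$ function that vanishes on $(-\infty,j]$ and has $g_j''=2(\one_{[j,j+1)}-\one_{[j+1,j+2)})$. Then $0\le g_j\le2$ and $0\le g_j'\le2\cdot\one_{[j,j+2)}$. It\^o's formula for $g_j(y_{ab})$ gives, entry by entry,
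\begin{equation}\label{eq:step}
L^{j+1}-L^j=M^j+E^j,\qquad \langle M^j\rangle\le4(L^j+L^{j+1}).
\end{equation}
Here $M^j_{ab}$ is a martingale that moves only when $|\la_a-\la_b|\le e^{-j}$. The array $E^j$ consists of the boundary terms, and $\sum_b|E^j_{ab}|\le4q_jN$ by \eqref{eq:count}.

One more step leads from $L^{k_1}$ to $W$. Put $y=y_{ab}-k_1$, and consider the process equal to $y_+^2-(y-1)_+^2$ when the pair is armed and to $(1-y)_+^2-1$ when it is disarmed. On their respective ranges, both functions have second derivative $2\cdot\one_{(0,1)}$. The process is continuous when the pair becomes armed, and jumps by $-2\Delta$ at each collision. Hence
\begin{equation}\label{eq:last}
W-L^{k_1}=M^{k_1}+E^{k_1},\qquad \E\langle M^{k_1}_{ab}\rangle\le C\log^2N,\qquad \sum_b|E^{k_1}_{ab}|\le4\Delta q_{k_1}N,
\end{equation}
and $M^{k_1}_{ab}$ moves only when $|\la_a-\la_b|\le e^{-k_1}$.

By Lemma \ref{lem:cut}, $\E\|W-L^{k_1}\|_\square\to0$ and $\E\|L^{j+1}-L^j\|_\square\le Cj\sqrt{q_j}$. Summing over $k\le j<k_1=O(\log N)$ proves (1).

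For (2), apply \eqref{eq:cut} to \eqref{eq:step} with $\eta=1/(8j^2)$. For all $S$ we get
$$
\Big(1-\frac1{2j^2}\Big)L^j(S,S^c)\le\Big(1+\frac1{2j^2}\Big)L^{j+1}(S,S^c)+Z_jN^2,\qquad Z_j\ge0,\quad \E Z_j\le Cj^3q_j .
$$
The product of the ratios of these factors converges. Therefore, for $k\le j\le k_1$,
$$
L^j(S,S^c)\le C\,W(S,S^c)+CN^2\Big(\|W-L^{k_1}\|_\square+\sum_{k\le i<k_1}Z_i\Big),
$$
and the expectation of the last bracket is at most $Ck^3e^{-2k}+o(1)$. By \eqref{eq:y},
\begin{equation}\label{eq:JL}
J^r\le2\sum_{j\ge k}e^{-2(j-k)}L^j .
\end{equation}
The terms $j>k_1$ contribute $o(1)$ to the expectation of each entry, and (2) follows.

For (3), Cauchy--Schwarz gives $\langle\sum_bM^j_{ob}\rangle\le q_jN\sum_b\langle M^j_{ob}\rangle$. Summing \eqref{eq:step} and \eqref{eq:last} over row $o$, we find $N^{-1}\E|(W-L^j)(\{o\},[N])|\le C\sqrt r+o(1)$, uniformly for $k\le j\le k_1$. We conclude again by \eqref{eq:JL}.
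\end{proof}

\subsection{Absence of small balanced cuts}

Let $\varphi$ be a smooth radial probability density on $\CC$, supported in $D(0,1/2)$ and positive on $\{|z|\le1/3\}$. Put $\varphi_r=r^{-2}\varphi(\cdot/r)$ and
$$
R(t,x)=\frac1N\sum_a\varphi_r(\la_a-x),\quad Q(t,x)=\frac1N\sum_a\varphi_r(\la_a-x)\|\xi_a\|_2^2,\quad \Xi(t,x)=\frac1N\sum_a\varphi_r(\la_a-x)\,\xi_a .
$$
The next lemma says that neighboring bulk eigenvalues move, but do not move together. The relation between the mean overlap and $\partial_tU$ goes back to \cite{BGNTW}.

\begin{lemma}[Averaged overlaps]\label{lem:mean}
Fix $r\in(0,1)$. Uniformly for $x$ in a bounded set, $R(t,x)-\varphi_r*\mu_t(x)\to0$ uniformly in $t\in[t_0,T]$ on $\{\zeta=\infty\}$, and
$$
\E\sup_{t\le T}\Big|\int_{t_0}^{t\wedge\zeta}\Big(Q(s,x)-\frac1\pi\varphi_r*\partial_sU(s,x)\Big)\dd s\Big|\to0,\qquad \E\int_{t_0}^{T\wedge\zeta}\|\Xi(t,x)\|_2^2\,\dd t\to0 .
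$$
\end{lemma}

\begin{proof}
Let $f$ range over a bounded set of $C^2$ functions supported in $D(0,C_1+3)$, and put
$$
e_t=\frac1N\sum_af(\la_a(t))-\frac1\pi\int U(t,z)\,\partial\bar\partial f(z)\,\dd^2z .
$$
We work on $\{\zeta>t_0\}$. By Lemmata \ref{lem:U} and \ref{lem:good}, up to time $\zeta$ we have $|e_t|\le\epsilon_N$ for a deterministic sequence $\epsilon_N\to0$. This gives the claim on $R$.

By It\^o's formula, $e_t=e_{t_0}+M_t+\Gamma_t$, where $M$ is a martingale and
$$
\dot\Gamma_t=\frac1N\sum_a\partial\bar\partial f(\la_a)\|\xi_a\|_2^2-\frac1\pi\int\partial_tU\,\partial\bar\partial f\,\dd^2z,\qquad \frac{\dd\langle M,\overline M\rangle}{\dd t}\ge\Big\|\frac1N\sum_a\partial f(\la_a)\xi_a\Big\|_2^2 .
$$
The stopped strands are bounded martingales, so $\E\int\|\xi_a\|_2^2\,\dd t\le C$ and $\E\int|\dd\Gamma|\le C$. It\^o's formula for $|e_t|^2$ now gives $\E\langle M,\overline M\rangle\le\epsilon_N^2+C\epsilon_N$. Hence $\E\sup|M|\to0$ and $\E\sup|\Gamma|\to0$.

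Let $f_0$ be the convolution of $\varphi_r(\cdot-x)$ with $\pi^{-1}\log|\cdot|^2$. The two remaining claims follow by taking $f=f_0$ and $f=\bar\partial f_0$, cut off outside $D(0,C_1+1)$.
\end{proof}

\begin{proposition}[Expansion]\label{prop:expansion}
For every $\alpha\in(0,1/4)$ there is $c_\alpha>0$ such that, for large $N$, with probability at least $1-\alpha$,
$$
W(S,S^c)\ge c_\alpha N^2\qquad\text{for all }S\text{ with }\alpha N\le|S|\le(1-\alpha)N .
$$
\end{proposition}

\begin{proof}
Constants may depend on $\alpha$, but not on $r$. We will show that for every small $r$ and for $N$ large, with probability at least $1-\alpha/2$, all such sets satisfy
\begin{equation}\label{eq:Jlow}
J^r(S,S^c)\ge c\,rN^2 .
\end{equation}
The error in Proposition \ref{prop:scales}(2) has order $r^{3/2}$, so the result will follow by Markov's inequality on fixing a small $r=e^{-k}$.

\emph{A variance bound.} Let $u(t,x)\in[0,1]$ be the proportion of $R(t,x)$ that comes from $S$. Weight the strands by $\varphi_r(\la_a-x)$, and let $m_1,m_2$ and $V_1,V_2$ be the weighted means and variances of $\xi_a$ on $S$ and on $S^c$. The weighted mean of $\|\xi_a-\xi_b\|_2^2$ on $S\times S^c$ equals $V_1+V_2+\|m_1-m_2\|_2^2$. This is at least the total variance, which is $(RQ-\|\Xi\|_2^2)/R^2$. Since $\varphi_r*\varphi_r\le Cr^{-2}\one_{D(0,r)}$, integration in $x$ gives, on $\{\zeta=\infty\}$,
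\begin{equation}\label{eq:var}
\frac{J^r(S,S^c)}{N^2}\ge c\int_{t_0}^{T_N}\!\!\int u(1-u)\big(RQ-\|\Xi\|_2^2\big)\,\dd^2x\,\dd t ,
\end{equation}
and the integrand is nonnegative.

\emph{An isoperimetric bound.} By (B) there is a smooth bounded connected domain $\Omega$ with $\overline\Omega\subset D_T$ and $\mu_T(\Omega)>1-\alpha/4$. By Lemma \ref{lem:U} we can choose $t_0<t_1<t_2<T$ such that $\mu_t(\Omega)>1-\alpha/4$ on $[t_1,t_2]$, and such that $\partial_tU$ and the density of $\mu_t$ are bounded below near $[t_1,t_2]\times\overline\Omega$. Let $r$ be small. By Lemma \ref{lem:mean} and \eqref{eq:count}, with high probability, for all $t\in[t_1,t_2]$ and all $S$,
$$
c\le R\le C\quad\text{and}\quad|\nabla_xu|\le C/r\quad\text{on }\Omega,\qquad \int_\Omega R\,\dd^2x\ge1-\alpha/2 .
$$
If $S$ is as in the statement, it follows that $\int_\Omega u\ge c$ and $\int_\Omega(1-u)\ge c$. We claim that
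\begin{equation}\label{eq:iso}
\int_\Omega u(1-u)\,\dd^2x\ge c\,r .
\end{equation}
Indeed, if the integral is less than $r$, then $\{u>3/4\}$ and $\{u<1/4\}$ both have area at least $c$ in $\Omega$. The $L^1$ Poincar\'e inequality on $\Omega$, applied to $u$ truncated at $1/4$ and $3/4$, then gives
$$
c\le\int_\Omega|\nabla u|\,\one_{1/4<u<3/4}\,\dd^2x\le\frac Cr\int_\Omega u(1-u)\,\dd^2x .
$$

\emph{Integration in time.} Divide $[t_1,t_2]$ into $n$ equal intervals $I_i$ with left endpoints $s_i$, and let
$$
\omega_i=\frac1N\sum_a\sup_{t\in I_i}|\la_a(t)-\la_a(s_i)|^2 .
$$
By Doob's inequality, $\E\sum_i\omega_i\le C$. Fix $n$ so large that, with probability at least $1-\alpha/4$, at least half of the intervals satisfy $\omega_i\le r^{10}$. On such an interval,
$$
|u(t,x)-u(s_i,x)|\le Cr^{-3}\sqrt{\omega_i}\le Cr^2\qquad\text{for all }S\text{ and all }x\in\Omega .
$$
By Lemma \ref{lem:mean}, $\int_{I_i}(RQ-\|\Xi\|_2^2)\,\dd t\ge c|I_i|$ for all $x\in\Omega$ outside a set whose area tends to $0$ in probability. This set does not depend on $S$. By \eqref{eq:iso}, each of these intervals thus contributes at least $c|I_i|(cr-Cr^2-o(1))$ to \eqref{eq:var}, which proves \eqref{eq:Jlow}.
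\end{proof}

\section{Cycles of the monodromy}\label{sec:cycles}

The \emph{uniform split-merge chain} acts on decreasing nonnegative sequences of sum $1$ as follows. Two parts are picked independently, with probabilities equal to their sizes. They are merged if they are different, and otherwise the chosen part is split at a uniform point. We use the following result.

\begin{theorem*}[Diaconis, Mayer-Wolf, Zeitouni and Zerner \cite{DMZZ}]
The law $\mathrm{PD}(1)$ is the only invariant probability measure of the uniform split-merge chain.
\end{theorem*}

From now on $W$ and $L^k$ are no longer stopped. Given $X$, choose a collision uniformly at random, and let $(a,b)$ be the colliding pair, in random order. Its conditional law is $\nu=W/W([N],[N])$. By Propositions \ref{prop:scales} and \ref{prop:expansion}, $N^{-2}W([N],[N])$ and its inverse are tight, and the following two properties hold.

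\begin{itemize}
\item[(R)] For each $\alpha>0$ there are $k$ and $\Lambda$ such that $K=\min(L^k,\Lambda)$ satisfies $\|W-K\|_\square\le\alpha$ with probability at least $1-\alpha$, for large $N$.
\item[(E)] For each $\alpha>0$ there is $c_\alpha>0$ such that, for large $N$, with probability at least $1-\alpha$ we have $\nu(S,S^c)\ge c_\alpha$ whenever $\alpha N\le|S|\le(1-\alpha)N$.
\end{itemize}

Let $X'$ be the path given by Proposition \ref{prop:exchange} at the chosen collision, with $X'=X$ if this collision does not precede $\zeta$.

\begin{lemma}[Invariance]\label{lem:inv}
The exchange succeeds with high probability, and for any measurable functions $F_N$ with values in $[0,1]$,
$$
\E F_N(X',a,b)-\E F_N(X,a,b)\to0 .
$$
\end{lemma}

\begin{proof}
We may assume that $F_N$ is symmetric in $(a,b)$. Let $n(X)$ be the number of collisions, and let $\tau_m$ and $\{a_m,b_m\}$ be the time and the pair of the $m$-th one. For $s>0$ put $n_0=sN^2/\Delta$ and
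$$
f_m(X)=\one_{\tau_m<\zeta\wedge T_N}\,\frac{F_N(X,a_m,b_m)}{\max(n(X),n_0)}\in[0,1/n_0].
$$
Let $X^m$ be the path exchanged at $\tau_m$. By Proposition \ref{prop:scales}(1), $\sum_m\PP(\tau_m<\zeta\wedge T_N)\le Cn_0/s$. Proposition \ref{prop:exchange} then gives
$$
\sum_m|\E f_m(X^m)-\E f_m(X)|\le C\eta_N/s,
$$
and shows that the expected number of failed exchanges before $\zeta$ is at most $C\eta_Nn_0/s$. A successful exchange preserves $n(X)$. So the failure probability and the difference in the statement are both at most $2\,\PP(n(X)<n_0)+o(1)$. By Proposition \ref{prop:expansion}, this is arbitrarily small when $s$ is small.
\end{proof}

Write $d_\sigma(c,d)=\min\{|j|:\sigma^j(c)=d\}$, which is infinite if $c$ and $d$ lie on different cycles.

\begin{lemma}[No short cycles]\label{lem:dust}
The following quantities tend to $0$ as $N\to\infty$ and then $s\to0$:
\begin{enumerate}
\item $\E\max_{|S|\le sN}\nu(S,[N])$;
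\item $\PP(d_\sigma(a,b)\le sN)$;
\item the probability that the cycle of $a$ has length at most $sN$;
\item the expected proportion of strands that lie on cycles of length at most $sN$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $K$ as in (R), we have $W(S,[N])\le(\alpha+\Lambda s)N^2$ for $|S|\le sN$, which gives (1).

Let $(S_i)$ be any partition of $[N]$. Giving independent random signs to its blocks shows that $|\sum_i(W-K)(S_i,S_i)|\le4N^2\|W-K\|_\square$. Hence, on the event in (R),
\begin{equation}\label{eq:blocks}
\sum_iW(S_i,S_i)\le4\alpha N^2+\Lambda N\max_i|S_i| .
\end{equation}
Put $\ell=\lceil sN\rceil$. Take as blocks the cycles of length at most $4\ell$, and cut each longer cycle into arcs of length between $2\ell$ and $4\ell$, rotated uniformly at random. Two strands at distance at most $\ell$ share a block with probability at least $1/2$, so \eqref{eq:blocks} gives (2).

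Suppose that the cycle of $a$ has length at most $sN$. If $b$ lies on it, then $d_\sigma(a,b)\le sN$. If not, then $d_{\sigma\circ(a\,b)}(a,b)\le sN$. By Lemma \ref{lem:inv}, the probability in (3) is at most twice that in (2), up to $o(1)$.

Finally, on the event in (E), every set $S$ with $|S|\ge\alpha N$ satisfies $\nu(S,[N])\ge c_\alpha$, as one sees by passing to a subset of size $\lceil\alpha N\rceil$. So (3) implies (4).
\end{proof}

We come to the main step. An \emph{arc} is a set of consecutive elements of a cycle of $\sigma$. We will see that averages taken forwards and backwards along a cycle nearly agree. An exchange joins the past of $a$ to the future of $b$, so these averages must also nearly agree for colliding strands. By expansion they are then nearly constant.

\begin{proposition}[Equidistribution along cycles]\label{prop:equi}
As $N\to\infty$,
$$
\max_{I,I'\ \mathrm{arcs}}\Big|\nu(I,I')-\frac{|I|\,|I'|}{N^2}\Big|\to0\qquad\text{in probability.}
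$$
\end{proposition}

\begin{proof}
Fix $K=\min(L^k,\Lambda)$. For $\ell\ge1$ define
$$
\Psi^\pm_\ell(c,z)=\frac1\ell\sum_{j=1}^\ell K_{\sigma^{\pm j}(c),z}.
$$
Composition with $\sigma$ is a unitary operator on $\CC^N$. On its eigenspace for the eigenvalue $e^{i\phi}$, with $|\phi|\le\pi$, the difference of the two averages is a multiplier of modulus at most $C\min(\ell|\phi|,1/(\ell|\phi|))$. The squares of these bounds have a bounded sum over dyadic $\ell$. Hence, for every integer $n$, there is a deterministic $\ell\le2^n$, possibly depending on $N$, such that
$$
\E\,\frac1{N^2}\sum_{c,z}|\Psi^+_\ell(c,z)-\Psi^-_\ell(c,z)|^2\le\frac{C\Lambda^2}n .
$$
We use this $\ell$ and drop it from the notation. Below, $o(1)$ denotes a quantity that tends to $0$ in probability as $N\to\infty$ and then $n\to\infty$. By Lemma \ref{lem:dust}(1),
\begin{equation}\label{eq:pm}
\E\,\frac1N\sum_z|\Psi^+(a,z)-\Psi^-(a,z)|=o(1).
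\end{equation}
By Lemma \ref{lem:inv}, the same holds with $X'$ in place of $X$.

By Lemma \ref{lem:dust}(2) and (3), with high probability none of the strands $\sigma^j(b)$ and $\sigma^{-j}(a)$, $1\le j\le\ell$, belongs to $\{a,b\}$. In that case $\sigma'=\sigma\circ(a\,b)$ satisfies
$$
\sigma'^{\,j}(a)=\sigma^j(b),\qquad \sigma'^{\,-j}(a)=\sigma^{-j}(a)\qquad(1\le j\le\ell).
$$
Moreover, a successful exchange changes $K$ by at most $e^{2k}\eta_N$ outside the rows and columns $a$ and $b$. So \eqref{eq:pm} for $X'$ says that $N^{-1}\sum_z|\Psi^+(b,z)-\Psi^-(a,z)|$, computed for $X$, has expectation $o(1)$. Together with \eqref{eq:pm}, this gives
\begin{equation}\label{eq:edges}
\frac1N\sum_z\sum_{c,d}\nu_{cd}\,|\Psi^+(c,z)-\Psi^+(d,z)|=o(1).
\end{equation}

On the event in (E), integration over level sets shows that every $f:[N]\to[0,\Lambda]$ satisfies
$$
\frac1N\sum_c|f(c)-\mathrm{median}(f)|\le\alpha\Lambda+\frac1{c_\alpha}\sum_{c,d}\nu_{cd}|f(c)-f(d)| .
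$$
The median may be replaced by the mean at the cost of a factor $2$. The mean of $\Psi^+(\cdot,z)$ is $\overline K(z)=N^{-1}\sum_cK_{cz}$. Since $\alpha$ is arbitrary, \eqref{eq:edges} yields
$$
\frac1{N^2}\sum_{c,z}|\Psi^+(c,z)-\overline K(z)|=o(1).
$$

If $I$ is an arc, then $I$ and $\sigma^j(I)$ differ by at most $2j$ elements. Hence, uniformly over arcs $I$ and sets $S$,
$$
K(I,S)=\sum_{c\in I,\,z\in S}\Psi^+(c,z)+O(\Lambda\ell N)=\frac{|I|}N\,K([N],S)+o(1)N^2 .
$$
Applying this twice and using the symmetry of $K$, we get
$$
K(I,I')=\frac{|I|\,|I'|}{N^2}\,K([N],[N])+o(1)N^2
$$
uniformly over pairs of arcs. This statement no longer involves $n$, and (R) transfers it to $W$.
\end{proof}

We can now prove the following result, which contains Theorem \ref{thm:main}. It also covers, for instance, the permutation obtained by ranking the eigenvalues by real part at times $t_0$ and $T$.

\begin{theorem}[Poisson--Dirichlet limit for any closing rule]\label{thm:general}
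Fix $0<t_0<T$ and assume (A) and (B). For any sequence of closing rules, the permutation \eqref{eq:sigma} satisfies
$$
x(\sigma)\xrightarrow[N\to\infty]{d}\mathrm{PD}(1)\qquad\text{in }\ell^1 .
$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dust}(4), $x(\sigma)$ is tight in $\ell^1$, so every limit law is carried by sequences of sum $1$. Let $F$ be a bounded Lipschitz function on $\ell^1$. By Lemma \ref{lem:inv},
\begin{equation}\label{eq:stat}
\E F\big(x(\sigma\circ(a\,b))\big)-\E F\big(x(\sigma)\big)\to0 .
\end{equation}

Cut the cycles longer than $sN$ into $O(1/s)$ arcs of length at most $sN$. When $(c,d)$ ranges over a product of two of these arcs, $x(\sigma\circ(c\,d))$ varies by $O(s)$ in $\ell^1$. By Proposition \ref{prop:equi}, $\nu$ and the uniform law on $[N]^2$ give asymptotically the same mass to each such product. By Lemma \ref{lem:dust}, the remaining pairs have small mass under both laws when $s$ is small. So \eqref{eq:stat} remains true if $(a,b)$ is replaced by an independent uniform pair.

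For a uniform pair, the conditional expectation of $F(x(\sigma\circ(a\,b)))$ is $\mathcal TF(x(\sigma))+O(1/N)$, where $\mathcal T$ is the split-merge kernel. The function $\mathcal TF$ is bounded and $\ell^1$-continuous. Every limit law of $x(\sigma)$ is therefore invariant under $\mathcal T$, and equals $\mathrm{PD}(1)$ by \cite{DMZZ}.
\end{proof}

\section{Monodromy of an outlier}\label{sec:outlier}

Let $A_N$ be one of the two matrices of Theorem \ref{thm:outlier}. We first locate the spectrum along the loop, by the Schur complement argument of \cite[Section 3]{DFT}.

\begin{lemma}\label{lem:outside}
With high probability, $\|A_N\|\le|\theta|+3$ and $A_N$ has exactly one eigenvalue in a small fixed disk around $\theta$. The $*$-moments of $A_N$ converge in probability to those of a circular element. If $\mathcal K$ is a compact subset of $\{(t,z):0\le t\le T,\ |z|^2>1+t,\ z\ne\theta\}$, then with high probability, for all $(t,z)\in\mathcal K$, the point $z$ is an eigenvalue neither of $X_t$ nor of $A_N+\sqrt{t/T}\,B_T$.
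\end{lemma}

\begin{proof}
In the conditioned case, the partial Schur decomposition (see \cite{Fyodorov}) shows that $A_N$ is unitarily conjugate to $\left(\begin{smallmatrix}\theta&w^*\\0&G'\end{smallmatrix}\right)$. Here $w$ is a Gaussian vector with entries of variance $1/N$, and $G'$ is independent of it, with a Ginibre law tilted by $|\det(1-G'/\theta)|^2$.

We claim that the tilt may be ignored. Without it, $\det(1-G'/\theta)=\sum_j(-\theta)^{-j}p_j$, where the $p_j$ are orthogonal polynomials of degree $j$ in Gaussian variables, $p_0=1$ and $\E|p_j|^2\le1$. The tails of this sum are uniformly small in $L^2$, and each partial sum is bounded in $L^4$ by hypercontractivity. So the tilting densities are uniformly integrable, and events of high probability remain so after tilting.

In both models, $A_N$ is then a Ginibre matrix up to a bounded perturbation of rank one, which gives the claims on the norm and the moments. The outlier is unique by \cite{Tao} in the induced case, and by the block triangular form in the conditioned case. Moreover
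$$
X_t=\begin{pmatrix}\theta+o(1)&w_t^*\\ w'_t&G'_t\end{pmatrix},
$$
where $w_t$, $w'_t$ and $G'_t$ are independent and centered Gaussian, with entries of variance $O(1/N)$, and $G'_t/\sqrt{1+t}$ is Ginibre. Fix $(t,z)\in\mathcal K$. By the resolvent bound in \cite[Section 3]{DFT}, $\|(z-G'_t)^{-1}\|\le C$ with high probability. Conditioning on $G'_t$ and $w'_t$ then shows that $w_t^*(z-G'_t)^{-1}w'_t\to0$ in probability. The Schur complement thus tends to $z-\theta\ne0$, and $\|(z-X_t)^{-1}\|\le C_{t,z}$ with high probability.

For fixed $h$, $\sup_{|s-t|\le h}\|X_s-X_t\|\le C\sqrt h$ with high probability. So invertibility extends to a fixed neighborhood of $(t,z)$, and finitely many such neighborhoods cover $\mathcal K$. The chord is treated in the same way, since $A_N+\sqrt{t/T}\,B_T$ has the law of $X_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:outlier}]
Every subsequence has a further subsequence along which (A) holds almost surely for large $N$, with $\fa$ circular. The results of the previous sections therefore apply conditionally on $A_N$, and the Poisson--Dirichlet limit follows. If $1+T<|\theta|^2$, Lemma \ref{lem:outside} shows that no eigenvalue crosses a small circle around $\theta$ during the loop. This proves (1).

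Now let $1+T>|\theta|^2$. Take $t_0=|\theta|^2-1$, and let $o$ be the strand that continues the outlier.

\emph{The strand $o$ has many collisions.} Fix $\alpha>0$ and a small $r=e^{-k}$. Constants below do not depend on $r$. As in \eqref{eq:var}, on $\{\zeta=\infty\}$,
\begin{equation}\label{eq:row}
\frac{J^r(\{o\},[N])}N\ge c\int_{t_0}^{T_N}\!\!\int\varphi_r(\la_o-x)\Big(R\,\|\xi_o\|_2^2+Q-2\|\xi_o\|_2\|\Xi\|_2\Big)\dd^2x\,\dd t .
\end{equation}
The contribution of the last term tends to $0$ in probability, by Lemma \ref{lem:mean} and Cauchy--Schwarz. By Lemma \ref{lem:outside}, with high probability $|\la_o(t)|\le\sqrt{1+t}+r/10$ on $[t_0,T]$. As $\mu_t$ is uniform on $D(0,\sqrt{1+t})$, the first term then contributes at least $c\int\|\xi_o\|_2^2\,\dd t$.

Put $d=(\sqrt{1+T}-\sqrt{1+t_0})/3$. By Doob's inequality, the probability that $\la_o$ moves by more than $d$ on $[t_0,T_N]$ while $\int\|\xi_o\|_2^2\,\dd t\le\alpha d^2$ is at most $\alpha$. If $\la_o$ moves by at most $d$, then on a fixed interval $[t_1,t_2]\subset(t_0,T)$ it lies inside the disk, at distance at least $d$ from its boundary. Divide this interval as in the proof of Proposition \ref{prop:expansion}, so finely that with probability at least $1-\alpha$ the strand $o$ moves by at most $r/10$ on at least half of the pieces. On such a piece $I_i$ we have $\varphi_r(\la_o(t)-x)\ge cr^{-2}$ for $|x-\la_o(s_i)|\le r/10$. By Lemma \ref{lem:mean}, the term $Q$ then contributes at least $c|I_i|-o(1)$.

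In both cases, $J^r(\{o\},[N])\ge c_\alpha N$, outside an event of probability $2\alpha+o(1)$. Choosing $r$ small in Proposition \ref{prop:scales}(3), we get $W(\{o\},[N])\ge c'_\alpha N$ outside an event of probability $3\alpha+o(1)$. Since $\alpha$ is arbitrary and $\Delta=O(\log N)$, with high probability $o$ has at least $n=\lfloor N/(\log N)^{3/2}\rfloor$ collisions.

\emph{They involve many different strands.} Up to time $\zeta$, the process $y_{ob}+\log(2C_1)$ is a nonnegative local martingale. Each time the pair $\{o,b\}$ becomes armed, its chance of colliding before $\zeta$ is thus at most
$$
\frac{k_1+\log(2C_1)}{\log(1/\delta)+\log(2C_1)}\le\frac12 .
$$
So with high probability no strand collides with $o$ more than $3\log N$ times.

\emph{Conclusion.} Put $\ell=N/(\log N)^3$. Let $j$ be uniform in $\{1,\dots,n\}$ and independent of $X$, and let $b$ be the partner of $o$ in its $j$-th collision. At most $2\ell$ other strands are within distance $\ell$ of $o$, so
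$$
\PP(d_\sigma(o,b)\le\ell)\le\frac{6\ell\log N}n+o(1)\to0 .
$$
By Proposition \ref{prop:exchange}, applied at this collision, the same holds with $\sigma\circ(o\,b)$ in place of $\sigma$. If the cycle of $o$ has length at most $\ell$, one of these two events occurs. This proves (2).
\end{proof}

\section{Conclusion: remarks on the mechanism and its scope}\label{sec:conclusion}

Eigenvalue repulsion makes close pairs rare at any fixed time. Along the dynamics, however, the difference of two eigenvalues is a time-changed planar Brownian motion, and the repulsion affects only its clock. Propositions \ref{prop:scales} and \ref{prop:expansion} show that of order $N^2/\log N$ collisions take place at the polynomially small distance $\delta$. Each of them exchanges two futures at random. The role given to close neighbors in \cite{DFT} thus has a topological counterpart: an outlier keeps its identity while it has no neighbors, and loses it once the bulk has reached it.

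The proof of Theorem \ref{thm:main} uses no exact formula for the law of the eigenvalues. It does rely on the conformal martingale property \eqref{eq:brackets}, so it does not cover real matrices, or Brownian bridges from $A_N$ to itself. We also leave open the smallest duration $T=T(N)$ for which macroscopic cycles appear. Finally, we expect that in Theorem \ref{thm:outlier}(2) the length of the cycle, divided by $N$, is asymptotically uniform on $[0,1]$; we have proved only the stated lower bound.

\section{Appendix: a priori estimates}

\subsection{Proof of Lemma \ref{lem:U}}
Put $Y=\fa-z$, and let $v(t,z)$ be the maximizer in \eqref{eq:U}. On $D_t$ it is the positive solution of $\tr(Y^*Y+v)^{-1}=1/t$, and elsewhere it is $0$. It is continuous, smooth where it is positive, and zero for $|z|\ge C_0+\sqrt t$. By the envelope theorem, $\partial_tU=v/t^2$. Where $v>0$, two differentiations give
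$$
\partial\bar\partial U=v\tr\big[(Y^*Y+v)^{-1}(YY^*+v)^{-1}\big]+\frac{|\tr[Y(Y^*Y+v)^{-2}]|^2}{\tr(Y^*Y+v)^{-2}}>0 .
$$
With the change of variable $y=v+|z|^2$,
$$
U(t,z)-\frac{|z|^2}t=\sup_{y>|z|^2}\Big(\tr\log(\fa^*\fa-z\fa^*-\bar z\fa+y)-\frac yt\Big).
$$
This is a partial supremum of a jointly concave function over a convex set, so it is concave in $z$. Hence $\partial\bar\partial U\le1/t$, and likewise for $U_N$. Finally, restricting \eqref{eq:U} to $s\le v\le t+s$ changes it by at most $s/t$, and on this range the convergence follows from (A) by polynomial approximation. \qed

\subsection{Proof of Lemma \ref{lem:local}}
If there were two pairs as in (1), moving two diagonal entries of a Schur form by at most $\eps/10$ each would produce a matrix of $\Sigma$. This proves (1).

Now let $Y$ be within $\eps/2$ of $X$ and have a double eigenvalue $z$. It has a Schur form
$$
Y=\begin{pmatrix}z&p&*\\0&z&*\\0&0&Y''\end{pmatrix},\qquad |p|\ge\eps/2,\qquad s_{\min}(Y''-z)\ge\eps/2,
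$$
where both inequalities follow from $\dist(Y,\Sigma)\ge\eps/2$. On the circle of radius $\eps/20$ around $z$, the resolvent of $Y$ is bounded by $C\eps^{-3}$. Therefore, for $\varrho=c\eps^3$:
\begin{equation}\label{eq:two}
\text{every matrix within $2\varrho$ of $Y$ has exactly two eigenvalues in $D(z,\eps/20)$.}
\end{equation}

For (3), put the two close eigenvalues first in a Schur form of $X$, and obtain $Y$ by moving one onto the other. By \eqref{eq:two}, $\Phi$ is holomorphic and bounded by $1$ on the ball. The other eigenvalues are simple there by (1), hence holomorphic. Adding $s$ to the entry $(2,1)$ of the Schur form of $X$ adds $4ps$ to $\Phi$, so the differential has norm at least $2\eps$.

For (2), suppose that $s_{\min}(X-z)<c'\varrho^2$. Then $X$ is within $c'\varrho^2$ of a matrix with Schur form $Y_1=\left(\begin{smallmatrix}z&*\\0&Y'\end{smallmatrix}\right)$. If $s_{\min}(Y'-z)<\varrho$, then $X$ is within $2\varrho$ of a matrix having $z$ as a double eigenvalue, and \eqref{eq:two} applies. Otherwise the resolvent of $Y_1$ is bounded by $C\varrho^{-2}$ on the circle of radius $\varrho/2$ around $z$, and for small $c'$ the matrix $X$ has an eigenvalue inside this circle. In both cases $\dist(z,\Sp X)\le\eps$. \qed

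\subsection{Proof of Lemma \ref{lem:good}}
We use a time grid of mesh $\eps^3$. By Gaussian tail bounds, with high probability $X$ moves by at most $\eps$ on each grid interval, and $\|X_t\|<C_1$ for all $t\le T$.

\emph{Distance to $\Sigma$.} We use a tube estimate of the kind applied to condition numbers in \cite{Demmel}. The hypersurface of matrices with a multiple eigenvalue is irreducible, being swept out by the conjugates of a linear space of triangular matrices. The polynomial
$$
\det(e_1,Xe_1,\dots,X^{N-1}e_1)\cdot\sum_k\prod_{i<j;\ i,j\ne k}(\la_i-\la_j)^2
$$
vanishes on $\Sigma$, but not at the companion matrix of a polynomial with $N-1$ distinct roots. So $\Sigma$ is contained in an algebraic set $V\subset\CC^m$, $m=N^2$, of pure codimension two and, by B\'ezout's theorem, of degree at most $2N^4$.

By Lelong's monotonicity theorem \cite{Chirka}, the volume of $V$ in a ball is at most $\deg V$ times that of a flat ball of the same dimension and radius. It is at least this flat volume if the center lies on $V$. Hence
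$$
\Theta(y,s)=(\pi s)^{-(m-2)}\int_Ve^{-\|x-y\|_2^2/s}\,\dd\mathrm{vol}(x)
$$
is always at most $\deg V$, and at least $1$ for $y\in V$. Suppose that $\|y-y_0\|_2\le2\eps$ with $y_0\in V$, and take $s=4(m+1)\eps^2$. The inequality $\|x-y\|_2^2\le(1+1/m)\|x-y_0\|_2^2+s$ gives $\Theta(y,s)\ge e^{-2}$. On the other hand, a Gaussian integration gives
$$
\E\,\Theta(X_t,s)=\Big(\frac s{s+t/N}\Big)^2\Theta(A_N,s+t/N)\le CN^{10}\eps^4 .
$$
By Markov's inequality, the probability that $\dist(X_t,\Sigma)\le2\eps$ at some grid time is at most $CN^{10}\eps\to0$.

\emph{The potential.} Let $s_j$ be the singular values of $X_t-z$, and put
$$
u_s=\frac1N\sum_j\log(s_j^2+s^2),\qquad g(s)=\frac12\partial_su_s=\frac1N\sum_j\frac s{s_j^2+s^2}.
$$
Let $g_N(s)$ be the positive solution of the Dyson equation
$$
g_N=\omega\tr(|A_N-z|^2+\omega^2)^{-1},\qquad\omega=s+tg_N .
$$
Then $g_N\le1/\omega\le1/(tg_N)$, so $g_N\le t^{-1/2}$. The function
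$$
U_{N,s}=\tr\log(|A_N-z|^2+\omega^2)-(\omega-s)^2/t
$$
satisfies $\partial_sU_{N,s}=2g_N$. As $s\to0$, $\omega^2$ tends to the maximizer in \eqref{eq:U}, so $U_{N,s}\to U_N$.

For a Hermitian Gaussian matrix $H$, \cite[Theorem 2.8]{BBvH} states that $\E(is-H)^{-1}$ differs in norm from its free counterpart by at most $\|\E(H-\E H)^2\|\,\|\mathrm{Cov}(H)\|\,s^{-5}$. For the Hermitization of $X_t-z$, this gives $|\E g(s)-g_N(s)|\le C/(Ns^5)$. Moreover $g(s)$ is an $s^{-2}N^{-1/2}$-Lipschitz function of the matrix. Put $\eta=N^{-1/10}$. By Gaussian concentration and a net of polynomial size, with high probability
$$
|g(s)-g_N(s)|\le CN^{-1/2}\qquad\text{for all }t\in[t_0,T],\ |z|\le C_1+3,\ \eta\le s\le1/\eta .
$$
At $s=1/\eta$, both $u_s$ and $U_{N,s}$ equal $\log s^2+O(\eta^2)$. Integration in $s$ yields $|u_\eta-U_N|\le C\eta$.

If $\dist(z,\Sp X_t)>\eps$, Lemma \ref{lem:local}(2) gives
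$$
0\le u_\eta-u_0=\frac1N\sum_j\log\Big(1+\frac{\eta^2}{s_j^2}\Big)\le C\log N\cdot\eta\,g(\eta)\le C\eta\log N .
$$
The remaining values of $z$ form a set of area at most $\pi N\eps^2$, while $u_0$ and $U_N$ are bounded in $L^2(D(0,C_1+3))$. So the integral in the lemma is at most $C\eta\log N<N^{-1/11}$, and $\zeta=\infty$ with high probability.

\emph{Counting eigenvalues.} Let $r'=\max(r,N^{-1/44})$. Take a smooth $f$ with values in $[0,1]$, equal to $1$ on the given disk and supported in the concentric disk of radius $2r'$, with $|\partial\bar\partial f|\le Cr'^{-2}$. If the disk meets the spectrum, Lemma \ref{lem:U} gives, up to time $\zeta$,
$$
\frac1N\sum_af(\la_a)=\frac1\pi\int u_0\,\partial\bar\partial f\,\dd^2z\le Cr'^2+CN^{-1/11}r'^{-2}\le Cr'^2,
$$
which is \eqref{eq:count}. \qed

\end{document}
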